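\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Mending Flats with Random Directions:\\ One Completion for All Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ records in $\R^d$, each known in only $r$ dimensions, so that each is a flat of dimension $k=d-r$. Assume that the directions of the flats are independent and uniformly random, and that $r\ge C\eps^{-4}\log n$. The positions are arbitrary, and an adversary may choose them after seeing the directions.

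We prove that, with high probability, the flats can be replaced by points. One can pick a point on each flat so that, for \emph{every} center in $\R^d$, the distances to the points equal $(1\pm\eps)\sqrt{d/r}$ times the distances to the flats, with $O_\eps(\frac dr\log(2+\frac{nr}d))$ exceptions per center. For fixed $\eps$ and $n\ge d/r$, this number is optimal up to a constant factor.

For fixed $\eps$ and $d/r$, the points are found in polynomial time. This gives constant-factor approximations for $m$-center, $m$-median and $m$-means clustering of such flats, for any $m$, after discarding $O(m\log n)$ flats. The proof uses a uniform Johnson--Lindenstrauss lemma, which may be of separate interest.
\end{abstract}

\section{Introduction}

High-dimensional data is rarely complete. A record in $\R^d$ that lacks information in $k$ dimensions is consistent with a whole $k$-dimensional affine subspace, or \emph{flat}~\cite{GLS}. To cluster such records is to find $m$ centers so that every flat is near one of them.

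Flats are much harder to cluster than points. A flat can pass near two centers that are far apart, so the triangle inequality is lost. Lee and Schulman~\cite{LS} showed that no polynomial algorithm achieves any approximation ratio, unless $P=NP$.

Daltrophe, Dolev and Lotker~\cite{DDL} proposed to get around this obstacle by randomness. In their model $k\le d/2$, and the flats have random directions and random positions around well-separated unit balls. They cluster the flats through the least-squares midpoints of pairs. Their work raises two questions. Which of these assumptions removes the hardness? And can the missing information actually be mended, so that each flat is replaced by a point that behaves as the flat did?

\subsection*{Our contributions.}
We show that random directions alone suffice for mending, up to a small number of exceptions, and we determine the order of this number. The completed data set depends neither on the number of clusters nor on the objective. The main result is the following.

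\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1/2$, $n\ge2$, $k\ge1$ and $r=d-k\ge C\eps^{-4}\log n$. Let $L_1,\dots,L_n$ be independent, uniformly random $k$-dimensional linear subspaces of $\R^d$. With probability at least $1-e^{-d}$, the following holds simultaneously for all choices of flats $P_i$ with directions $L_i$.

There are points $x_i\in P_i$ such that, for every $c\in\R^d$,
\begin{equation}\label{eq:main}
(1-\eps)\frac dr\dist(c,P_i)^2\le\|c-x_i\|^2\le(1+\eps)\frac dr\dist(c,P_i)^2
\end{equation}
for all but at most
$$Q=\Big\lceil C\eps^{-9}\,\frac dr\,\log\Big(2+\frac{nr}d\Big)\Big\rceil$$
indices $i$. A randomized algorithm finds such points, with probability at least $1-e^{-d}$, in time $n^{O(d/(r\eps^2))}\,poly(d)$.
\end{thm}

\noindent\textit{Remarks:}
\begin{itemize}
\item No clusters or separation are assumed, and the known values may depend on which dimensions are missing. The flats may have $k>d/2$, where all pairwise distances between them are almost surely zero.
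\item For fixed $\eps$ and $n\ge d/r$, the order of $Q$ is optimal, even if an arbitrarily large distortion is allowed (Theorem~\ref{thm:lower}).
\item For fixed $\eps$ and $d/r$, approximation algorithms for clustering points with outliers transfer to these flats in polynomial time. The ratio grows by a factor $1+2\eps$, and $O(m\log n)$ more flats are discarded (Corollary~\ref{cor:cluster}).
\item A version with constant distortion holds for arbitrary patterns of missing entries, provided that a fixed fraction of each record is known, $d$ is at least a large multiple of $\log n$, and the directions receive a Gaussian perturbation of fixed size (Theorem~\ref{thm:smooth}).
\end{itemize}

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:mend} proves the geometric lemmas, and Section~\ref{sec:algo} combines them into the algorithm and proves Theorem~\ref{thm:main}. The lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:cluster} treats clustering, and Section~\ref{sec:smooth} relaxes the uniform distribution. Section~\ref{sec:diss} compares the results with earlier work.

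\section{Preliminaries}\label{sec:pre}

\subsection*{General notation.}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked. Running times count real arithmetic operations, comparisons, square roots and Gaussian samples.

\subsection*{Flats.}
The \emph{direction} $L_i$ of a flat $P_i$ is its translate through the origin. Let $\Pi_i$ be the orthogonal projection onto $L_i^\perp$, and put
$$p=r/d,\qquad A_i=\Pi_i/\sqrt p,\qquad f_i(c)=\dist(c,P_i)^2/p .$$
Thus $f_i(c)=\|A_i(c-x)\|^2$ for every $x\in P_i$. Extending the notion used for pairs in~\cite{DDL}, the \emph{midpoint} of a set $S\subseteq[n]$ is the minimizer of $\sum_{i\in S}f_i$. We omit the index $i$ when one flat is discussed.

\subsection*{Geometric and probabilistic definitions.}
A \emph{blurred point} on $P$ is a pair $(z,s)$ with $z\in P$ and $s\ge0$. We regard it as a point of $\R^{d+1}$, and identify $c\in\R^d$ with $(c,0)$. Its squared distance from $c$ is
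$$D(c)=\|c-z\|^2+s^2 .$$
It is \emph{$\alpha$-accurate at $c$} if $|D(c)-f(c)|\le\alpha f(c)$.

Given a point $a\in\R^d$, called an \emph{anchor}, let $h=\sqrt{f(a)}$ and
$$K_a=\{u: a+u\in P,\ \|u\|\le h\}.$$
This is a nonempty ball in a flat, since $\dist(a,P)=\sqrt p\,h$. Each $u\in K_a$ defines the blurred point $(a+u,\sqrt{h^2-\|u\|^2})$, for which
$$D(c)=h^2-2\ip u{c-a}+\|c-a\|^2 .$$
Its \emph{residual} at $c$ is
$$R_a(u,c)=\frac{D(c)-f(c)}{h^2+\|c-a\|^2}\quad(c\neq a),\qquad R_a(u,a)=0 .$$

The \emph{correction rule with tolerance $\alpha$} is the following perceptron. Start with the shortest vector $u\in K_a$, and read a sequence of points $c$. Whenever $|R_a(u,c)|>\alpha$, make a \emph{correction}: add to $u$ the vector
$$\operatorname{sign}(R_a(u,c))\,\frac{\alpha h}2\,\frac{c-a}{\|c-a\|},$$
and then move $u$ to the nearest point of $K_a$.

We use two standard tail bounds. For a fixed unit vector $v$, a fixed nonempty $S\subseteq[n]$ and $0<y<1$,
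\begin{equation}\label{eq:tail}
\Pr\Big(\Big|\frac1{|S|}\sum_{i\in S}\|A_iv\|^2-1\Big|>y\Big)\le2e^{-y^2r|S|/8}.
\end{equation}
Indeed, multiplying $\|A_iv\|^2$ by an independent $\chi^2_d/d$ variable gives a $\chi^2_r/r$ variable. By Jensen's inequality, the Chernoff bounds for $\chi^2_{r|S|}$ therefore apply. Also, if $\xi$ is a uniform unit vector in a $k$-dimensional subspace and $\|v\|\le1$, then
\begin{equation}\label{eq:cap}
\Pr(|\ip\xi v|>y)\le2e^{-ky^2/2}.
\end{equation}

\subsection*{Model assumptions.}
In Sections~\ref{sec:mend} and~\ref{sec:algo} we assume the hypotheses of Theorem~\ref{thm:main}, and set
$$\beta=\frac{\eps}{10^6},\quad\gamma=130\beta,\quad\eta=\frac{\beta^2}{256},\quad t=\Big\lceil\frac{C_0}p\Big\rceil,\quad T=\Big\lceil\frac{C_1\log^2(1/\eta)}{\eta^2p}\Big\rceil\ge t .$$
The absolute constants $C_0$, $C_1$, $C_2$ (used below) and $C$ are chosen sufficiently large, in this order. We assume $n\ge t$, since otherwise $Q\ge n$ and there is nothing to prove.

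An index $i$ \emph{preserves} a vector $v$ if $\big|\|A_iv\|^2-\|v\|^2\big|\le\eta\|v\|^2$. It is \emph{faithful} on a set $X$ if it preserves $x-x'$ for all $x,x'\in X$. It \emph{stretches} $v$ if $\|A_iv\|^2>\frac32\|v\|^2$.

\section{$k$-flats Mending}\label{sec:mend}

The mending procedure keeps one blurred point on each flat. It looks for a center at which many of them are inaccurate, and revises them. Lemma~\ref{lem:jl} contains all that we need about the directions. Lemma~\ref{lem:fit} shows that any sequence of centers can be served with few errors on average. Lemma~\ref{lem:test} reduces the search for a bad center to a finite list, and Lemma~\ref{lem:sharp} removes the blur. Three supporting propositions about a single flat are proved at the end of the section.

\begin{lem}\label{lem:jl}
With probability at least $1-e^{-d}$, the directions have both of the following properties.
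\begin{enumerate}
\item[(a)] For every $S\subseteq[n]$ of size $t$ and every $v\in\R^d$,
$$\tfrac12\|v\|^2\le\tfrac1t\textstyle\sum_{i\in S}\|A_iv\|^2\le\tfrac32\|v\|^2 .$$
In particular, every vector is stretched by fewer than $t$ indices.
\item[(b)] For every finite $X\subset\R^d$, all but at most $T|X|$ indices are faithful on $X$. In particular, every vector is preserved by all but at most $2T$ indices.
\end{enumerate}
\end{lem}

In (b), the set $X$ may depend on the directions and may have any aspect ratio. It is essential that the bound is linear in $|X|$, although $X$ has quadratically many pairs.

\begin{proof}
(a) Apply \eqref{eq:tail} with $y=1/4$ to a $1/4$-net of the unit sphere of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. So (a) fails with probability at most $2n^t9^de^{-rt/128}\le e^{-2d}$.

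(b) Let $\delta$ be the power of two in $(\eta/200,\eta/100]$, and let $Z=(\delta/\sqrt d)\mathbb Z^d$. By comparing volumes, $Z$ has at most $(21/\delta)^d$ points of norm at most $4$.

\emph{A union bound.} Consider rooted forests on $[s]$, where $s\le n$, whose edges are labeled by such points. Each vertex chooses a parent (or none) and a label. Hence there are at most $e^{sH}$ labeled forests, where $H=2d\log(21/\delta)$. A forest has at most $n^2$ \emph{path sums}, obtained by adding the labels along a path, with signs given by the direction of travel.

Say that $i$ \emph{fails} on a forest if $\big|\|A_iw\|^2-\|w\|^2\big|>\frac\eta4\|w\|^2$ for some path sum $w$. By \eqref{eq:tail} and independence, at least $j$ indices fail on a given forest with probability at most
$$\big(2n^3e^{-\eta^2r/128}\big)^j\le e^{-j\eta^2r/256}.$$
Thus, except with probability $\sum_{s\ge1}e^{-sH}\le e^{-2d}$, every labeled forest on $s\le n$ vertices has at most $512\,sH/(\eta^2r)$ failing indices. Assume this event and (a). Fix $X$, where we may suppose that $2\le|X|\le n$.

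\emph{Scales.} Let $\ell$ range over the integer powers of two. Put $X_\ell=X$ when $\ell$ is at most the smallest distance in $X$. Let $X_{2\ell}$ be a maximal subset of $X_\ell$ with mutual distances at least $2\ell$. Each point of $X_\ell\setminus X_{2\ell}$ has a \emph{parent} in $X_{2\ell}$ at distance less than $2\ell$. Following parents, each $x\in X$ reaches $X_\ell$ along a path of total length less than $2\ell$.

Let $Y_\ell$ consist of the points of $X_{\delta\ell}$ that have another point of $X_{\delta\ell}$ within distance $3\ell$. For points of $Y_\ell\cap X_{8\ell}$, these neighbors are distinct and lie outside $X_{8\ell}$. Hence $|Y_\ell|\le2|X_{\delta\ell}\setminus X_{8\ell}|$, and
\begin{equation}\label{eq:scales}
\sum_\ell|Y_\ell|\le2|X|\log_2(8/\delta).
\end{equation}
Round each $y\in Y_\ell$ to a point $\hat y\in\ell Z$ with $\|y-\hat y\|\le\delta\ell/2$. Join the pairs of $Y_\ell$ at distance at most $3\ell$, take a spanning forest of this graph, and label each edge $yy'$ by $(\hat y-\hat y')/\ell$.

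Discard every index that fails on one of these forests. Discard also every index that stretches a rounding error $y-\hat y$, or the vector from a point of $X$ to its parent. By \eqref{eq:scales}, the number of discarded indices is at most
$$t|X|+\Big(t+\frac{512H}{\eta^2r}\Big)\sum_\ell|Y_\ell|\le T|X| .$$

\emph{The remaining indices are faithful.} Let $i$ remain, and let $x,x'\in X$ satisfy $\ell\le\|x-x'\|<2\ell$. Follow parents from $x,x'$ to points $y,y'\in X_{\delta\ell}$. Then $0<\|y-y'\|\le3\ell$, so $y,y'\in Y_\ell$, and $w=\hat y-\hat y'$ is $\ell$ times a path sum. Write $x-x'=w+e$. The vector $e$ is a sum of vectors not stretched by $i$, of total length at most $5\delta\ell$. Thus $\|e\|\le5\delta\ell$ and $\|A_ie\|\le7\delta\ell$. It follows that
$$\big|\|A_i(x-x')\|-\|x-x'\|\big|\le12\delta\ell+\tfrac\eta4\|w\|\le0.4\,\eta\|x-x'\| ,$$
so $i$ preserves $x-x'$.
\end{proof}

From now on the directions satisfy (a) and (b), and the positions are arbitrary. By (a), every set of $t$ flats has a unique midpoint. Let $\mathcal A$ be the set of these midpoints, so that $|\mathcal A|\le n^t$. For $c\in\R^d$, let $b(c)\in\mathcal A$ be the midpoint of the $t$ flats nearest to $c$, with ties broken by index. Call $i$ \emph{regular} for $c$ if
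$$\|c-b(c)\|^2\le2f_i(c)\qquad\text{and}\qquad f_i(b(c))\le8f_i(c).$$

\begin{proposition}\label{pro:mid}
For every $c$, all but at most $2t$ indices are regular.
\end{proposition}

\begin{proof}
Let $S$ index the $t$ nearest flats, and put $b=b(c)$. Since $b$ minimizes the quadratic function $\sum_{j\in S}f_j$, for each $i\notin S$ we have
$$\tfrac12\|c-b\|^2\le\tfrac1t\sum_{j\in S}\|A_j(c-b)\|^2=\tfrac1t\sum_{j\in S}\big(f_j(c)-f_j(b)\big)\le f_i(c).$$
If, in addition, $i$ does not stretch $c-b$, then $f_i(b)\le(1+\sqrt3)^2f_i(c)\le8f_i(c)$.
\end{proof}

The next lemma is the source of the logarithm in Theorem~\ref{thm:main}. A flat that must err on a fraction $\theta$ of the centers is likely to be unfaithful on a sample of about $1/\theta$ centers. By Lemma~\ref{lem:jl} there are only about $T/\theta$ such flats, and a harmonic sum results. Put
$$W=C_2\beta^{-2}T\log(2+pn).$$

\begin{lem}\label{lem:fit}
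For every sequence $c_1,\dots,c_M\in\R^d$, one can assign to each flat $P_i$ an anchor $a_i\in\mathcal A$, a vector $u_i\in K_{a_i}$ and a set $B_i\subseteq[M]$, such that $\sum_i|B_i|\le WM$ and
$$f_i(a_i)\le8f_i(c_j),\qquad|R_{a_i}(u_i,c_j)|\le\beta/2\qquad\text{for all }j\notin B_i .$$
\end{lem}

\begin{proof}
Put $b_j=b(c_j)$. For a flat $P_i$, an anchor $a\in\{b_1,\dots,b_M\}$ and $u\in K_a$, say that $j$ is \emph{missed} if $f_i(b_j)<f_i(a)$ or $|R_a(u,c_j)|>\beta/2$. Let $(a_i,u_i)$ minimize the fraction of missed $j$, and let $\theta_i$ be this fraction. With $U=260T/\beta^2$, we claim that
\begin{equation}\label{eq:weak}
|\{i:\theta_i\ge\theta\}|\le U/\theta\qquad(0<\theta\le1).
\end{equation}

Let $J,J'$ be independent sequences, each of $N=\lceil64/(\beta^2\theta)\rceil$ independent uniform elements of $[M]$. Put $X=\{b_j:j\in J\}\cup\{c_j:j\in J'\}$. Fix $i$ with $\theta_i\ge\theta$, and let $a$ minimize $f_i$ among the $b_j$ with $j\in J$.

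Order $[M]$ by increasing $f_i(b_j)$. Except with probability $(1-\theta/2)^N\le e^{-32}$, the sequence $J$ contains one of the first $\lceil\theta M/2\rceil$ elements. Condition on such a $J$. Then fewer than $\theta M/2$ values of $j$ have $f_i(b_j)<f_i(a)$. Consequently, \emph{every} $u\in K_a$ has $|R_a(u,c_j)|>\beta/2$ for at least $\theta M/2$ values of $j$.

Run the correction rule with anchor $a$ and tolerance $\beta/2$ on $(c_j)_{j\in J'}$. Each step is a correction with conditional probability at least $\theta/2$. So the number of corrections dominates a binomial variable of mean at least $32/\beta^2$. By Chebyshev's inequality, it exceeds $16/\beta^2$ with probability at least $7/8$.

On the other hand, suppose that $i$ is faithful on $X$. Proposition~\ref{pro:ext} below gives a vector in $K_a$ whose residuals on $X$ are at most $4\sqrt\eta=\beta/4$ in absolute value. Proposition~\ref{pro:perc} then allows at most $16/\beta^2$ corrections. Thus $i$ is unfaithful on $X$ with probability at least $1/2$. The number of unfaithful indices is always at most $2NT$. Taking expectations bounds the left side of \eqref{eq:weak} by $4NT\le U/\theta$.

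By \eqref{eq:weak}, the $\nu$-th largest $\theta_i$ is at most $\min(1,U/\nu)$. Since $U\ge1/p$, we get $\sum_i\theta_i\le U(1+\log(1+pn))$. Let $B_i$ consist of the $j$ missed by $(a_i,u_i)$, together with those for which $i$ is not regular for $c_j$. By Proposition~\ref{pro:mid},
$$\sum_i|B_i|\le M\sum_i\theta_i+2tM\le WM.$$
For $j\notin B_i$, we have $f_i(a_i)\le f_i(b_j)\le8f_i(c_j)$ and the required residual bound.
\end{proof}

Next we show that accuracy at all centers can be certified by checking finitely many.

\begin{lem}\label{lem:test}
Given a blurred point $(z_i,s_i)$ on each $P_i$, one can compute a list of \emph{test points}, in time $n^{O(1/(p\gamma^2))}poly(d)$, with the following property. If at each test point at most $\Lambda$ of the blurred points are not $\gamma$-accurate, then at each $c\in\R^d$ at most $\Lambda+6T$ of them are not $400\gamma$-accurate.
\end{lem}

\begin{proof}
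For $b\in\mathcal A$, put $\Gamma_i=\sqrt{f_i(b)+D_i(b)}$ and $\zeta_i=(I-A_i^2)(b-z_i)$. Then $\|\zeta_i\|\le2\Gamma_i/\sqrt p$, and
$$\Phi_i(v):=D_i(b+v)-f_i(b+v)=\Phi_i(0)+2\ip{\zeta_i}v+\|v\|^2-\|A_iv\|^2 .$$
Let $V$ be the set of the unit vectors $\pm\zeta_i/\|\zeta_i\|$ with $\zeta_i\ne0$. The test points are all points $b+\gamma\sqrt p\,\lambda v$, where $b\in\mathcal A$, the scale is $\lambda=2^j\Gamma_i$ for some $i$ and some integer $j$ with $1\le2^j\le2/\gamma$, and $v$ is a sum of at most $1/(p\gamma^2)$ elements of $V$, with repetitions allowed. They can be listed in the stated time.

Fix $c$, and put $b=b(c)$ and $w=c-b$. Let $S$ be the set of indices that are regular for $c$, preserve $w$, and are not $400\gamma$-accurate at $c$. The first two conditions exclude at most $4T$ indices, so it suffices to prove $|S|\le\Lambda+2T$. Assume that $S$ is nonempty.

For $i\in S$, put $G_i=\sqrt{f_i(c)+D_i(c)}>0$. Regularity and the inequality $D_i(b)\le2D_i(c)+2\|w\|^2$ give
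$$\|w\|^2\le2G_i^2,\qquad\Gamma_i^2\le12G_i^2 .$$
We have $|\Phi_i(w)|>400\gamma f_i(c)$, $G_i^2\le2f_i(c)+|\Phi_i(w)|$ and $400\gamma\le1$. Therefore
\begin{equation}\label{eq:big}
|\Phi_i(w)|>133\gamma G_i^2 .
\end{equation}
By the triangle inequality, $\sqrt{D_i(c)}$ is within $\Gamma_i$ of $\|w\|$, and $\sqrt{f_i(c)}$ is within $\Gamma_i+\eta\|w\|$ of $\|w\|$. Hence
$$|\Phi_i(w)|\le(2\Gamma_i+\eta\|w\|)\sqrt2\,G_i\le3\Gamma_iG_i+2\gamma G_i^2 .$$
Together with \eqref{eq:big}, this yields $\Gamma_i>0$ and $\|w\|\le\Gamma_i/\gamma$.

Let $\lambda$ be the smallest of the numbers $2^j\min_{i\in S}\Gamma_i$, $j\ge0$, that is at least $\|w\|$. It is one of the listed scales, and $\lambda\le\max(\Gamma_i,2\|w\|)\le\sqrt{12}\,G_i$ for all $i\in S$. Put $\tau=\gamma\sqrt p\,\lambda$. Start from $w'=0$, and add $\tau v$ to $w'$ as long as some $v\in V$ has $\ip v{w-w'}>\tau$. Each step reduces $\|w-w'\|^2$ by at least $\tau^2$, so there are at most $1/(p\gamma^2)$ steps. At the end, $c'=b+w'$ is a test point, $\|w'\|\le2\|w\|$, and $|\ip{\zeta_i}{w-w'}|\le\tau\|\zeta_i\|$ for all $i$.

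All but at most $2T$ indices $i\in S$ preserve $w'$. For these,
\begin{align*}
|\Phi_i(w')-\Phi_i(w)|&\le4\gamma\lambda\Gamma_i+\eta(\|w\|^2+\|w'\|^2)\le58\gamma G_i^2,\\
f_i(c')&\le2f_i(b)+4\|w'\|^2\le48G_i^2 .
\end{align*}
By \eqref{eq:big}, they are not $\gamma$-accurate at $c'$. So there are at most $\Lambda$ of them.
\end{proof}

The blur is removed by a random move inside the flat.

\begin{lem}\label{lem:sharp}
Suppose that at every $c\in\R^d$, at most $Q'$ of the blurred points $(z_i,s_i)$ are not $(\eps/10)$-accurate. If $k\le\eps d$, put $x_i=z_i$. Otherwise put $x_i=z_i+s_i\xi_i$, where the $\xi_i$ are independent uniform unit vectors in $L_i$. With probability at least $1-e^{-d}$, at every $c$ the inequalities \eqref{eq:main} have at most $Q'+O(\eps^{-3}\log(2/\eps))$ exceptions.
\end{lem}

\begin{proof}
If $k\le\eps d$, then $(1-\eps)f_i(c)\le pf_i(c)\le\|c-z_i\|^2\le D_i(c)$, which proves the claim.

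Let $k>\eps d$. Indices with $s_i=0$ create no new exceptions. For the others, $\|c-x_i\|^2=D_i(c)(1-\phi_i(c))$, where
$$\phi_i(c)=\frac{2s_i\ip{\xi_i}{c-z_i}}{s_i^2+\|c-z_i\|^2}.$$
So it suffices to count the indices with $|\phi_i(c)|>\eps/2$. Such an index satisfies $\|c-z_i\|\le4s_i/\eps$. Also, $\phi_i$ is $(2/s_i)$-Lipschitz, because $v\mapsto v/(1+\|v\|^2)$ is $1$-Lipschitz.

For each $j$ with $s_j>0$, fix an $(\eps s_j/8)$-net of the ball of radius $4s_j/\eps$ around $z_j$, with at most $(65/\eps^2)^d$ points. Suppose that $q$ indices have $|\phi_i(c)|>\eps/2$, and let $j$ be one of them with the least $s_j$. At the point $c'$ of the $j$-th net nearest to $c$, all $q$ indices have $|\phi_i(c')|>\eps/4$. By \eqref{eq:cap} and independence, this happens at some net point with probability at most
$$n(65/\eps^2)^d\big(2ne^{-\eps^3d/32}\big)^q\le n(65/\eps^2)^de^{-q\eps^3d/64}.$$
This is at most $e^{-d}$ for a suitable $q=O(\eps^{-3}\log(2/\eps))$.
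\end{proof}

We close the section with the propositions about a single flat. The first adapts the one-point extension argument of Mahabadi, Makarychev, Makarychev and Razenshteyn~\cite[Lemma 3.1]{MMMR}. Here the new point must also stay on the flat.

\begin{proposition}\label{pro:ext}
If the index of $P$ is faithful on a finite set $X$ and $a\in X$, then some $u\in K_a$ satisfies $|R_a(u,c)|\le4\sqrt\eta$ for all $c\in X$.
\end{proposition}

\begin{proof}
If $h=0$, take $u=0$. Otherwise translate and rescale so that $a=0$ and $h=1$. Let $y$ be the point of $P$ nearest to $0$. Then $y\perp L$, $\|y\|^2=p$, and $K_a=\{y+\xi:\xi\in L,\ \|\xi\|^2\le1-p\}$. With $v_c=c/(1+\|c\|^2)$, we have
$$R_a(u,c)=\frac{\|c\|^2-\|Ac\|^2}{1+\|c\|^2}+2\ip{y/p-u}{v_c}.$$
For $c,c'\in X$, polarization gives $|\ip{Ac}{Ac'}-\ip c{c'}|\le\frac32\eta(\|c\|^2+\|c'\|^2)$. Hence $|\ip{Av_c}{Av_{c'}}-\ip{v_c}{v_{c'}}|\le2\eta$. So every $v$ in the convex hull $V$ of the vectors $\pm v_c$ satisfies $\|Av\|^2\le\|v\|^2+2\eta$, and therefore
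$$\|v-\Pi v\|^2=\|v\|^2-p\|Av\|^2\ge(1-p)\|Av\|^2-2\eta .$$
Since $\ip yv=\ip y{\Pi v}\le p\|Av\|$, it follows that
$$\min_{u\in K_a}\ip{y/p-u}v=\frac{1-p}p\ip yv-\sqrt{1-p}\,\|v-\Pi v\|\le\sqrt{2\eta}.$$
By the minimax theorem, a single $u\in K_a$ satisfies $\ip{y/p-u}v\le\sqrt{2\eta}$ for all $v\in V$. As $V=-V$, we get $|R_a(u,c)|\le\eta+2\sqrt{2\eta}\le4\sqrt\eta$.
\end{proof}

The second is the usual perceptron argument~\cite{Nov}, allowing for exceptional terms.

\begin{proposition}\label{pro:perc}
Let $0<\alpha\le1$. Suppose that some $u^*\in K_a$ has $|R_a(u^*,c)|\le\alpha/2$ for all but at most $B$ terms of a sequence. Then the correction rule with tolerance $\alpha$ makes at most $4/\alpha^2+10B/\alpha$ corrections.
\end{proposition}

\begin{proof}
If $h=0$, then $u=u^*$ throughout, and there are at most $B$ corrections. Otherwise put $\tau=\alpha h/2$. A correction adds $\tau e$, where $e$ is a unit vector, and the move back to $K_a$ does not increase $\|u-u^*\|$. Note that
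$$R_a(u,c)-R_a(u^*,c)=\frac{2\ip{u^*-u}{c-a}}{h^2+\|c-a\|^2},\qquad h^2+\|c-a\|^2\ge2h\|c-a\|.$$
So a correction at a non-exceptional term has $\ip{u^*-u}e>\tau$, and it reduces $\|u-u^*\|^2$ by at least $\tau^2$. A correction at an exceptional term increases this quantity by at most $4h\tau+\tau^2=(8/\alpha+1)\tau^2$. Initially it is at most $h^2=4\tau^2/\alpha^2$. Thus there are at most $4/\alpha^2+(8/\alpha+2)B$ corrections in all.
\end{proof}

The third merges many weighted proposals into one, without knowing the center at which the result will be examined.

\begin{proposition}\label{pro:cons}
From finitely many blurred points on $P$, with weights of total $1$, one can compute in polynomial time a blurred point on $P$, their \emph{consensus}, with the following property. For every $c$, if the points that are $30\beta$-accurate at $c$ have weight at least $1-\beta$, then the consensus is $\gamma$-accurate at $c$.
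\end{proposition}

\begin{proof}
Consider the closed balls of $\R^{d+1}$ centered at $(z,0)$, where $(z,s)$ is one of the given points. Choose a smallest one that contains weight at least $1/2$. Let $\operatorname{E}$ denote the normalized weighted average over the points in this ball. The consensus is given by
$$\bar z=\operatorname{E}z\in P,\qquad\bar s^2=\operatorname{E}s^2+\operatorname{E}\|z-\bar z\|^2 .$$
Its squared distance from any $c$ is $\operatorname{E}D(c)$.

Suppose that the hypothesis holds at $c$, and put $g=\sqrt{2f(c)}$. The accurate points are within $g$ of $c$, so the chosen ball has radius at most $2g$. It contains an accurate point, so all its points are within $5g$ of $c$ and satisfy $D(c)\le50f(c)$. The inaccurate points carry at most a fraction $2\beta$ of its weight. Hence $|\operatorname{E}D(c)-f(c)|\le(30\beta+100\beta)f(c)$.
\end{proof}

\section{Algorithm}\label{sec:algo}

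Algorithm~\ref{algo:1} gives the mending procedure. Each flat keeps one \emph{expert} for every anchor $a\in\mathcal A$. The expert runs the correction rule with anchor $a$ and tolerance $\beta$, and proposes the blurred point defined by its current vector. The experts are weighted as in the weighted majority method~\cite{LW}. The threshold is $\Lambda=44W/\beta^2$.

\begin{algorithm}[h]
\caption{Mending flats using their midpoints}\label{algo:1}
\begin{algorithmic}[1]
\Require flats $P_1,\dots,P_n$ and the accuracy $\eps$.
\Ensure points $x_i\in P_i$.
\State $\mathcal A\gets$ the midpoints of all sets of $t$ flats
\State create an expert of weight $1$ for each pair $(i,a)\in[n]\times\mathcal A$
\Loop
 \State for each $i$, let $(z_i,s_i)$ be the consensus of the experts of $P_i$
 \State list the test points of Lemma~\ref{lem:test}
 \If{at some test point $c$, more than $\Lambda$ of the $(z_i,s_i)$ are not $\gamma$-accurate}
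  \State halve the weight of every expert that is not $30\beta$-accurate at $c$
  \State let every expert apply its correction rule to $c$
 \Else
  \State \Return the points $x_i$ of Lemma~\ref{lem:sharp}
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:stop}
Algorithm~\ref{algo:1} stops after $O(n\log n)$ rounds.
\end{lem}

\begin{proof}
Suppose that it completes $M$ rounds without stopping, using the centers $c_1,\dots,c_M$. Apply Lemma~\ref{lem:fit} to this sequence, and consider the expert $(i,a_i)$.

If $j\notin B_i$ and the expert makes no correction in round $j$, then it is $30\beta$-accurate at $c_j$. Indeed, $h^2\le8f(c_j)$ and $\|c_j-a_i\|\le\sqrt{D(c_j)}+h$, so at $c_j$ we have
$$|D-f|\le\beta(3h^2+2D)\le\beta(26f+2|D-f|).$$
By Proposition~\ref{pro:perc}, the weight of this expert is therefore halved at most $4/\beta^2+11|B_i|/\beta$ times.

Let $e_i$ be the number of rounds $j$ in which the consensus of $P_i$ is not $\gamma$-accurate at $c_j$. By Proposition~\ref{pro:cons}, each such round multiplies the total weight of the experts of $P_i$ by at most $1-\beta/2$. This total starts at $|\mathcal A|\le n^t$, and it is never below the weight of $(i,a_i)$. Hence
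$$e_i\le\frac2\beta\Big(t\log n+\frac4{\beta^2}+\frac{11|B_i|}\beta\Big).$$
Summing over $i$ gives
$$M\Lambda\le\sum_ie_i\le\frac{2n}\beta\Big(t\log n+\frac4{\beta^2}\Big)+\frac{M\Lambda}2 .$$
Since $\Lambda\ge t/\beta^4$, we obtain $M=O(n\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Lemma~\ref{lem:jl}, which involves only the directions. For any positions, the algorithm stops by Lemma~\ref{lem:stop}, and each round takes time $n^{O(1/(p\eps^2))}poly(d)$. Since $400\gamma\le\eps/10$, Lemma~\ref{lem:test} shows that the final blurred points satisfy the hypothesis of Lemma~\ref{lem:sharp}, with
$$Q'=\Lambda+6T=O\Big(\eps^{-8}\log^2(2/\eps)\,\frac dr\log\Big(2+\frac{nr}d\Big)\Big).$$
With probability at least $1-e^{-d}$, the output thus has at most $Q$ exceptions at every center. In particular, such points exist.
\end{proof}

\section{The number of exceptions}\label{sec:lower}

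Both the factor $d/r$ and the logarithm in $Q$ are necessary, whatever the directions are.

\begin{thm}\label{thm:lower}
Let $1\le k<d$, $r=d-k$, $q=\lceil d/r\rceil-1$ and $K\ge1$. For any $n$ directions of dimension $k$, there are flats $P_i$ with these directions and the following property. For all $x_1,\dots,x_n\in\R^d$, some $c\in\R^d$ satisfies $\|c-x_i\|>K\dist(c,P_i)$ for at least $\frac q2\lfloor\log_2(1+n/q)\rfloor$ indices.
\end{thm}

Since $d/(2r)\le q<d/r$, this number is $\Omega(\frac dr\log(2+\frac{nr}d))$ for $n\ge d/r$.

\begin{proof}
Take a complete binary tree of height $H=\lfloor\log_2(1+n/q)\rfloor$, and assign $q$ indices to each internal node, using no index twice. Unused flats are placed arbitrarily. Since $qr<d$, the directions assigned to a node contain a common unit vector $v$.

Put $\lambda=1/(4K)$, and place the root at the origin. If a node of depth $j$ is at $y$, place its children at $y\pm\lambda^jv$. Let its $q$ flats pass through $y$, and hence through both children.

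Let $P_i$ belong to a node of depth $j$. One of the two children is at distance at least $\lambda^j$ from $x_i$. Each leaf $c$ in the subtree of that child is at distance less than $2\lambda^{j+1}=\lambda^j/(2K)$ from it. For such a leaf,
$$\|c-x_i\|>\lambda^j/2>K\dist(c,P_i).$$
A uniformly random leaf lies in this subtree with probability $2^{-j-1}$, and there are $2^jq$ flats at depth $j$. So the expected number of exceptions at a random leaf is at least $qH/2$.
\end{proof}

\section{Clustering with arbitrary groups}\label{sec:cluster}

Fix one of the norms $\ell_\infty$, $\ell_1$ and $\ell_2$. They correspond to $m$-center, $m$-median and $m$-means. Let $\mathbf c$ be a set of centers, and let $\mathbf P$ be a family of flats or points. List the distances from the members of $\mathbf P$ to their nearest centers, and set the $\omega$ largest to zero. Denote the norm of the resulting vector by $\cost_\omega(\mathbf c,\mathbf P)$.

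\begin{cor}\label{cor:cluster}
Let $\mathbf x$ be the points given by Theorem~\ref{thm:main} for the flats $\mathbf P$, and let $m\ge1$ and $\omega\ge0$ be integers. If a set $\mathbf c$ of at most $m$ centers minimizes $\cost_{\omega+mQ}(\cdot,\mathbf x)$ among such sets up to a factor $\alpha$, then
$$\cost_{\omega+2mQ}(\mathbf c,\mathbf P)\le(1+2\eps)\,\alpha\min_{|\mathbf c^*|\le m}\cost_\omega(\mathbf c^*,\mathbf P).$$
\end{cor}

\begin{proof}
For any $m$ centers, all but at most $mQ$ indices satisfy \eqref{eq:main} at each of them. Hence, for every $\mathbf c^*$,
\begin{align*}
\cost_{\omega+2mQ}(\mathbf c,\mathbf P)&\le\sqrt{\tfrac p{1-\eps}}\,\cost_{\omega+mQ}(\mathbf c,\mathbf x)\\
&\le\alpha\sqrt{\tfrac p{1-\eps}}\,\cost_{\omega+mQ}(\mathbf c^*,\mathbf x)\le\alpha\sqrt{\tfrac{1+\eps}{1-\eps}}\,\cost_\omega(\mathbf c^*,\mathbf P).
\end{align*}
The last square root is at most $1+2\eps$.
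\end{proof}

In finite metric spaces, $m$-center with outliers~\cite{CKMN}, and $m$-median and $m$-means with outliers~\cite{KLS}, have polynomial constant-factor approximations that exceed neither the number of centers nor the number of outliers. Restricting centers to data points loses only a constant factor. So under the hypotheses of Theorem~\ref{thm:main}, for fixed $d/r$, all three problems on flats have constant-factor approximations that use $m$ centers, discard $O(m\log n)$ flats, and run in time $poly(n,d)$.

In particular, suppose that each flat meets one of $m$ unit balls, as in~\cite{DDL}. We then find $m$ balls of radius $O(1)$ that meet all but $O(m\log n)$ flats. The unit balls may overlap, and the groups may have any sizes.

If no flat may be discarded, the problem stays hard even for generic directions.

\begin{proposition}\label{pro:hard}
Let $d=3k$. Given $k$-dimensional rational subspaces $L_1,\dots,L_n$, any three of which span $\R^d$, and a simple graph $G$ with $n/3$ edges, one can construct in polynomial time flats with these directions such that the least number of points meeting all of them is $n/3$ plus the vertex cover number of $G$.
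\end{proposition}

The spanning condition is open, and uniform directions satisfy it almost surely. Any finite approximation ratio would decide whether the optimal cost is zero, and so would solve vertex cover.

\begin{proof}
Subdivide each edge of $G$ twice. The resulting graph $G'$ has no triangles, and its vertex cover number exceeds that of $G$ by $n/3$. Place each vertex $v$ of $G$ at a point $c_v$. Assign to each edge $uv$ three directions $L,L',L''$ of its own, and decompose $c_v-c_u=w+w'+w''$ along them. Represent the three corresponding edges of $G'$ by
$$c_u+L,\qquad c_u+w+L',\qquad c_v+L''.$$
The flats of the edges at any vertex of $G'$ then have a common point.

The condition that two flats of non-adjacent edges meet is linear in $(c_v)$, and we claim that it is nontrivial. For end flats at different vertices, this holds because $2k<d$. Otherwise, one is the middle flat of an edge $uv$, and the other comes from a different edge of $G$. The latter does not depend on one of $c_u,c_v$, say $c_v$ by symmetry. Take $c_v\in L\setminus\{0\}$ and all other points zero. The flats become $c_v+L'$ and a third direction, and they are disjoint because any three directions are independent.

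Choose $(c_v)$ outside these $O(n^2)$ proper subspaces. This can be done by trying polynomially many integer points $(1,s,s^2,\dots)$ of the moment curve. Now flats with a common point represent pairwise adjacent edges of $G'$, which form a star. So the required number of points is the vertex cover number of $G'$.
\end{proof}

\section{Mending with different distributions}\label{sec:smooth}

If a constant distortion is enough, the directions need not be uniform, identically distributed, or of equal dimension. It suffices that no fixed vector is likely to be almost entirely missing.

\begin{thm}\label{thm:smooth}
Let $n\ge2$, $0<\kappa\le1$ and $C\log n\le\rho\le d$, where $C$ is a large absolute constant. Let $L_1,\dots,L_n$ be independent random linear subspaces of $\R^d$ such that $\Pr(\dist(v,L_i)<\kappa)\le e^{-\rho}$ for all $i$ and all unit vectors $v$. Put $T'=\lceil C(d/\rho)\log^2(2/\kappa)\rceil$.

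With probability at least $1-e^{-d}$, for all flats $P_i$ with these directions, a deterministic algorithm finds points $x_i\in P_i$ in time $n^{O(T')}poly(d)$ such that, for every $c\in\R^d$, all but $O(T'\log n)$ indices satisfy
$$\dist(c,P_i)\le\|c-x_i\|\le63\kappa^{-2}\dist(c,P_i).$$
\end{thm}

\begin{proof}
The proof follows that of Theorem~\ref{thm:main}, with no blur and no corrections.

\emph{Faithfulness.} Now call $i$ faithful on $X$ if $\|\Pi_i(x-x')\|\ge\frac\kappa2\|x-x'\|$ for all $x,x'\in X$. Repeat the proof of Lemma~\ref{lem:jl}(b) with $\delta\in(\kappa/200,\kappa/100]$, where $i$ fails on a forest if $\|\Pi_iw\|<\kappa\|w\|$ for some path sum. At least $j$ indices fail on a given forest with probability at most $(n^3e^{-\rho})^j\le e^{-j\rho/2}$. So with probability at least $1-e^{-d}$, every forest on $s\le n$ vertices has at most $4sH/\rho$ failing indices.

Since $\|\Pi_i\|\le1$, no other indices need be discarded. The last estimate of that proof becomes $\|\Pi_i(x-x')\|\ge\kappa\|w\|-\|e\|\ge(\kappa-10\delta)\|x-x'\|$. Thus all but at most $T'|X|$ indices are faithful on any finite $X$.

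\emph{Midpoints.} Let $\mathcal A$ be the set of midpoints of $t=4T'$ flats, where again we may assume $n\ge t$. For every $v$, the average of $\|\Pi_iv\|^2$ over any $t$ indices is at least $\kappa^2\|v\|^2/8$. As in Proposition~\ref{pro:mid}, we get $\|c-b(c)\|\le(3/\kappa)\dist(c,P_i)$ for all but $t$ indices. It therefore suffices to achieve
\begin{equation}\label{eq:coarse}
\|b-x_i\|\le(15/\kappa)\dist(b,P_i)
\end{equation}
with $O(T'\log n)$ exceptions at each $b\in\mathcal A$. The triangle inequality then gives the factor $3/\kappa+(15/\kappa)(1+3/\kappa)\le63/\kappa^2$.

\emph{Experts.} The experts of $P_i$ are the projections onto $P_i$ of the points of $\mathcal A$. Call an expert accurate at $c$ if it is within $(5/\kappa)\dist(c,P_i)$ of $c$. If $\dist(a,P_i)\le\dist(c,P_i)$ and $i$ is faithful on $\{a,c\}$, then $\|a-c\|\le(4/\kappa)\dist(c,P_i)$, so the projection of $a$ is accurate at $c$.

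Given $c_1,\dots,c_M\in\mathcal A$, let $\theta_i$ be the least fraction of terms at which an expert of $P_i$ is inaccurate. Draw two independent samples of $N=\lceil4/\theta\rceil$ terms. Suppose that $\theta_i\ge\theta$, and let $a$ be the term of the first sample nearest to $P_i$. With probability at least $(1-e^{-2})^2>1/2$, two events occur. First, fewer than $\theta M/2$ terms are nearer to $P_i$ than $a$. Second, the other sample contains a term, no nearer than $a$, at which the projection of $a$ is inaccurate. Then $i$ is unfaithful on the union of the samples. So at most $4NT'\le20T'/\theta$ indices have $\theta_i\ge\theta$, and
$$\sum_i\theta_i\le W':=20T'(1+\log n).$$

\emph{The algorithm.} Start with unit weights. Let $x_i$ be the center of a smallest ball, centered at an expert of $P_i$, that contains at least half of their weight. If more than half of the weight is within distance $g$ of a point $b$, this ball has radius at most $2g$, and $\|x_i-b\|\le3g$.

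While some $b\in\mathcal A$ has more than $8W'$ exceptions to \eqref{eq:coarse}, halve the weights of all experts that are inaccurate at $b$, and recompute the $x_i$. Each exception multiplies the total weight of its flat by at most $3/4$. Comparing with the best expert shows that $P_i$ is an exception in at most $4(t\log n+\theta_iM)$ of the first $M$ rounds. Hence $8W'M\le4nt\log n+4W'M$, and the loop stops after $O(n)$ rounds.
\end{proof}

For an example, fix $p,\sigma\in(0,1]$, and let $pd\ge4C\log n$. Let $M_i$ be the matrix that selects an arbitrary set of $r_i\ge pd$ coordinates. Let $L_i$ be the kernel of $N_i=M_i+\sigma G_i/\sqrt d$, where the $G_i$ have independent standard Gaussian entries. Then $\dist(v,L_i)\ge\|N_iv\|/\|N_i\|$. The standard bound on Gaussian matrices gives $\|N_i\|\le4$, except with probability $e^{-d/2}$. For a unit vector $v$, Anderson's inequality gives
$$\Pr\big(\|N_iv\|<\sigma\sqrt p/10\big)\le\Pr\big(\chi^2_{r_i}\le r_i/100\big)\le e^{-r_i}.$$
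So Theorem~\ref{thm:smooth} applies with $\kappa=\sigma\sqrt p/40$ and $\rho=pd/4$. It gives constant distortion and $O(\log n)$ exceptions per center in polynomial time. The proof of Corollary~\ref{cor:cluster} then gives constant-factor clustering with $O(m\log n)$ discarded flats.

\section{Discussion}\label{sec:diss}

Gao, Langberg and Schulman~\cite{GLS} studied the smallest ball that meets a family of flats, as a model for incomplete data. For several centers and axis-parallel flats, approximation schemes were given by Lee and Schulman~\cite{LS}, Eiben et al.~\cite{Eiben}, and Cho and Oh~\cite{CO}. They need no randomness and discard no flats, but their running times are exponential in both $m$ and $k$. Ours is polynomial in both, for fixed $\eps$ and $d/r$.

The ideas of using randomness against this hardness, and of using midpoints as candidate centers, are those of Daltrophe, Dolev and Lotker~\cite{DDL}. Their goal is to recover planted, separated groups. We keep only the randomness of the directions, and obtain a guarantee for every center.

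Flats of small codimension also arise in mixtures of linear regressions, for which polynomial algorithms are now known~\cite{DK,MLR}, and in list-decodable regression from batches~\cite{Batch}. These algorithms are efficient for much smaller $r$ than ours. However, their clean samples follow a generative model, in which the hidden vector and the noise are independent of the measurement directions. Here no sample is assumed to be clean, and the aim is to complete the records.

Terminal embeddings~\cite{MMMR,NN} preserve the distances from a finite set to all points of space, using one map built from the complete data. Theorem~\ref{thm:main} goes in the opposite direction. Each record has already been projected, each by a different map, and the records must be lifted to a common space. Exceptions are then unavoidable by Theorem~\ref{thm:lower}. Proposition~\ref{pro:ext} is the part of our proof that comes from this literature.

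The rounding of a point set along trees, scale by scale, in Lemma~\ref{lem:jl} is related to the metric compression of Indyk and Wagner~\cite{IW}. The statement of that lemma is a metric analogue of the dimension counts for parallel redrawings~\cite{Wh} and subspace designs~\cite{GX}. Algorithm~\ref{algo:1} follows a familiar pattern: find a violated query and update an online learner, as in~\cite{HR}. The main new step is Lemma~\ref{lem:fit}, which turns the uniform embedding property into an error bound of optimal order, independent of the aspect ratio.

Some assumption on the directions is necessary. If half of the flats lack the first coordinate, then a center far along the first axis stays at a bounded distance from all of those flats, while moving away from any fixed completion. So Theorem~\ref{thm:main} does not hold as stated for exactly axis-parallel flats, even with random patterns. The perturbation in Section~\ref{sec:smooth} removes this obstruction.

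\section{Conclusion}

Flats with uniformly random directions, and at least $C\eps^{-4}\log n$ known dimensions, behave like points regardless of their positions. A single completion reproduces their distances from every center up to a common scale and a factor $1\pm\eps$. For fixed $\eps$, it has the optimal order of exceptions per center. When a fixed fraction of the dimensions is known, the completion is computable in polynomial time, and it reduces clustering flats to clustering points with outliers.

Two questions remain. Our running time is exponential in $d/r$, and we do not know whether this is necessary. We have also not optimized the dependence on $\eps$. One may ask whether $r=O(\eps^{-2}\log n)$ suffices, as it does for terminal embeddings~\cite{NN}.

\end{document}
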